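\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gP}{\gamma^{\rm P}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Optimality of Posterior Average Effects:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The population mean of a latent quantity can be estimated by averaging its posterior means under a parametric model. Bonhomme and Weidner (2022) show that this estimator minimizes worst-case specification error in a $\phi$-divergence neighborhood of size $\epsilon$, up to $O(\epsilon)$. We give a short proof of their theorem, for both bounded and unbounded effects. Two distributions that generate the same data bound the error of all estimators from below, and a scalar inequality bounds the error of the posterior estimator from above. No worst-case distribution has to be found. The proof uses weaker assumptions than the original, and its remainder is uniform over competing estimators.
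\end{abstract}

\section{Introduction}

Many parameters in applied economics, such as the share of teachers whose quality falls below a threshold, are means of variables that are never observed. Given a parametric model for the unobservables, one can compute the posterior mean of the variable for each unit, and average over units. Bonhomme and Weidner (2022, BW hereafter) call the result a posterior average effect (PAE). Their main result, Theorem 1, says that when the true distribution is only known to lie within $\phi$-divergence $\epsilon$ of the model, no asymptotically linear estimator improves on the worst-case specification error of the PAE by more than $O(\epsilon)$. The error itself is typically of order $\epsilon^{1/2}$.\footnote{We number their results as in the September 2021 version of arXiv:1906.06360.}

BW prove this by expanding the worst-case error of an arbitrary estimator. They characterize its least favorable distributions through a Lagrangian (Lemma S2), and derive Taylor bounds for the inverse of $\phi'$ (Lemma S3). They then solve a nonlinear system for the multipliers, which include one for every value of the covariates (Lemma S1). Finally, they minimize the expansion over estimators (Theorem S1).

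In this paper we show that the error of a competing estimator need not be computed. To bound it from below, it is enough to perturb the model in directions that leave the distribution of the data unchanged. Such perturbations automatically satisfy the restrictions on covariates and moments, and the competitor drops out of the calculation. What remains is to bound the error of the PAE from above, which we do by integrating a version of $sw\le s^2/2+w^2/2$. The only tools are Taylor's formula, convexity, and conditional expectations. The same lower bound gives BW's exact result for the $\chi^2$ divergence.

\paragraph{Related literature and outline.}
The closest argument is BW's proof of their Theorem 2. For the $\chi^2$ divergence and a bounded posterior residual, they evaluate every estimator at the two least favorable distributions of the PAE. We take the pair of perturbations from there. Our contribution is to show that a truncated pair, though not least favorable, is accurate to $O(\epsilon)$ in all the cases of their Theorem 1. We know of no earlier proof of that theorem other than theirs.

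The individual devices are classical. Lower bounds from two indistinguishable distributions appear in Huber (1964) and Le Cam (1973). Truncating and recentering a score is standard in semiparametric theory (Bickel \textit{et al.}, 1993). Our upper bound is a form of weak duality, which Christensen and Connault (2019) use for similar neighborhoods. Expansions of a single worst-case expectation are given by Lam (2016), Gotoh \textit{et al.} (2020), and Kuhn \textit{et al.} (2024, Theorem 8.4). The last of these, which concerns bounded losses, also matches a feasible perturbation with an upper bound.

Section \ref{sec_ex} explains the idea in an example. Section \ref{sec_main} states the main results, whose complete proofs make up Appendix \ref{app_main}. Section \ref{sec_comp} recovers BW's expansion and uniqueness statement, which the main proof does not use. Section \ref{sec_conc} concludes.

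\section{Motivating example: a fixed-effects model\label{sec_ex}}

Take BW's model of test scores, $Y_j=\alpha+\varepsilon_j$ for $j=1,\dots,J$, where teacher quality $\alpha$ and the shocks $\varepsilon_j$ are independent normals under the reference model. The target is $\Pr(\alpha\le a)$. Consider the posterior residual
$$D=\one\{\alpha\le a\}-\Pr(\alpha\le a\,|\,Y),$$
and multiply the joint normal density by $1+tD$ or by $1-tD$, where $0<t\le1$. Since $\E[D\,|\,Y]=0$, both products are densities, and both imply the same distribution of $Y$. Yet the target rises by $t\,\E[D^2]$ under the first and falls by as much under the second. Every estimator therefore errs by at least $t\,\E[D^2]$ under one of them.

Under a density with likelihood ratio $r$ to the reference, the absolute error of the PAE is $|\E[(r-1)D]|$. On the $\chi^2$ ball $\E[(r-1)^2]\le t^2\E[D^2]$, which contains both perturbations, this is at most $t\,\E[D^2]$ by the Cauchy--Schwarz inequality. Hence the PAE is optimal.

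Two things must change in general. If the target is $\E[\alpha^3]$, say, then $D$ is unbounded and $1\pm tD$ take negative values, so we truncate $D$. For other divergences, we need a substitute for the Cauchy--Schwarz inequality.

\section{Framework and main results\label{sec_main}}

\subsection{Neighborhoods and worst-case specification error}

Outcomes are $Y=g(U,X)$, where $U$ is latent and $Z=(Y,X)$ is observed. The target is the mean of $\delta=\delta(U,X)$. As in BW, finite-dimensional parameters are fixed at their probability limits and suppressed; their estimation is reflected in a vector of moment functions $\psi=\psi(Z)$. Expectations $\E$ and norms $\|\cdot\|_p$ refer to the reference model, in which $U\,|\,X$ has density $f_*$. Throughout, $\delta$ and $\psi$ are integrable, $\E[\psi]=0$, and $\phi:[0,\infty)\to\mathbb{R}\cup\{\infty\}$ is convex with $\phi(1)=0$.

We identify a density $f_0$ of $U\,|\,X$ with the ratio $r=f_0(U\,|\,X)/f_*(U\,|\,X)$. BW's neighborhood is then
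$$\Gamma_\epsilon=\big\{r\ge0:\ \E[r\,|\,X]=1,\ \ \E[r\psi]=0,\ \ \E[\phi(r)]\le\epsilon\big\}.$$
An estimator that is asymptotically a sample mean of $\gamma=\gamma(Z)$ has worst-case specification error
$$b_\epsilon(\gamma)=\sup_{r\in\Gamma_\epsilon}\big|\E[r(\gamma-\delta)]\big|,$$
which we set to $\infty$ if some $r(\gamma-\delta)$ is not integrable. The PAE corresponds to $\gP=\E[\delta\,|\,Z]$. We write
$$D=\delta-\gP,\qquad v=\E[D^2],\qquad m=\E[|D|^3].$$
If $v=0$ then $b_\epsilon(\gP)=0$ and the PAE is trivially optimal, so in this section we take $v>0$.

\subsection{Result under small-$\epsilon$ misspecification}

We start with a lower bound that involves neither $\gamma$ nor $\psi$.

\begin{lemma}\label{lem_pair}
Let $h=h(U,X)$ satisfy $|h|\le1$, $\E[h\,|\,Z]=0$, and $\E[\phi(1\pm h)]\le\epsilon$ for both signs. Then $b_\epsilon(\gamma)\ge\E[hD]$ for every $\gamma$.
\end{lemma}

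The main theorem follows by taking for $h$ a truncated and recentered multiple of $D$.

\begin{assumption}\label{ass}
$\phi$ is three times continuously differentiable near $1$, $\phi''(1)>0$, and one of the following holds:
\begin{itemize}
\item[(i)] $D$ is bounded.
\item[(ii)] $m<\infty$, and $\phi(r)\ge\phi'(1)(r-1)+\nu(r-1)^2$ for some $\nu>0$ and all $r\ge0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{theo_local}
Under Assumption \ref{ass} there is a constant $M$, depending only on $\phi$, such that
$$b_\epsilon(\gP)\le\inf_\gamma\, b_\epsilon(\gamma)+M\,\frac{m}{v}\,\epsilon$$
for all sufficiently small $\epsilon>0$ in case (i), and for all $\epsilon>0$ in case (ii). The infimum is over all measurable functions of $Z$.
\end{theorem}

Theorem 1 of BW asserts that $b_\epsilon(\gP)\le b_\epsilon(\gamma)+O(\epsilon)$ for a given $\gamma$, under what we will call the \emph{BW conditions}:
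\begin{itemize}
\item $\phi(r)=\overline\phi(r)+\nu(r-1)^2$, where $\overline\phi$ is four times continuously differentiable with $\overline\phi''>0$ on $(0,\infty)$;
\item $\E[\widetilde\psi\widetilde\psi']$ is positive definite, where $\widetilde\psi=\psi-\E[\psi\,|\,X]$;
\item either $\nu=0$ and $\gamma,\delta,\psi$ are bounded, or $\nu>0$ and $\gamma-\delta$ and $\psi$ have finite third absolute moments.
\end{itemize}
These imply Assumption \ref{ass}. Indeed, $D=\E[\gamma-\delta\,|\,Z]-(\gamma-\delta)$, so $\|D\|_p\le2\|\gamma-\delta\|_p$ for $p\in\{3,\infty\}$, and $\overline\phi$ lies above its tangent at $1$. Theorem \ref{theo_local} thus contains both cases of BW's theorem.

\subsection{Result under fixed-$\epsilon$ misspecification}

For the $\chi^2$ divergence, Lemma \ref{lem_pair} gives BW's Theorem 2 by the argument of Section \ref{sec_ex}. This is essentially their proof, without the appeal to the Lagrangian.

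\begin{theorem}\label{theo_chi}
Let $\phi(r)=\frac12(r-1)^2$, $v<\infty$, and $0<\epsilon\le v/(2\|D\|_\infty^2)$. Then $b_\epsilon(\gP)=\sqrt{2v\epsilon}\le b_\epsilon(\gamma)$ for every $\gamma$.
\end{theorem}

\subsection{Discussion}

\paragraph{Uniformity.}
Theorem \ref{theo_local} allows the competitor to depend on $\epsilon$, and places no moment condition on it. It requires neither a rank condition nor higher moments of $\psi$.

\paragraph{Order of the remainder.}
In this uniform statement the order $\epsilon$ is sharp. Let $Z$ be constant, $\psi=0$, $U$ uniform on $[0,1]$, $\delta=\one\{U\le p\}$ with $0<p<\frac12$, and $\phi(r)=r\log r$. Then $v=p(1-p)$. For small $\epsilon$ the target ranges over $[p+x_-,p+x_+]$, where $x_\pm$ solve
$$\epsilon=(p+x)\log\frac{p+x}{p}+(1-p-x)\log\frac{1-p-x}{1-p}=\frac{x^2}{2v}-\frac{(1-2p)x^3}{6v^2}+O(x^4).$$
Hence $x_\pm=\pm\sqrt{2v\epsilon}+(1-2p)\epsilon/3+o(\epsilon)$. The midpoint of the interval improves on $\gP=p$ by $(1-2p)\epsilon/3+o(\epsilon)$.

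\paragraph{The factor two.}
BW's Theorem 3 states that $b_\epsilon(\gP)\le2b_\epsilon(\gamma)$ for all $\epsilon$ and $\gamma$. Their proof is already short, and in our notation it reads as follows. If $r\in\Gamma_\epsilon$, then $\overline r=\E[r\,|\,Z]\in\Gamma_\epsilon$ by Jensen's inequality. When $b_\epsilon(\gamma)<\infty$, the bound follows from $\E[rD]=\E[\overline r(\gamma-\delta)]-\E[r(\gamma-\delta)]$.

\section{Complements\label{sec_comp}}

BW also use the expansion of $b_\epsilon(\gamma)$ in their Lemma 1 to measure posterior informativeness and to describe all optimal estimators. It can be proved in the same way as Theorem \ref{theo_local}, with one additional linear correction of the perturbation.

\begin{proposition}\label{prop_exp}
Under the BW conditions, let $q=\gamma-\delta$, $\lambda=\E[\widetilde\psi\widetilde\psi']^{-1}\E[\widetilde\psi q]$, and $\xi=q-\E[q\,|\,X]-\lambda'\widetilde\psi$. Then, as $\epsilon\to0$,
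$$b_\epsilon(\gamma)=|\E[q]|+\left\{\frac{2\epsilon\,\E[\xi^2]}{\phi''(1)}\right\}^{1/2}+O(\epsilon).$$
\end{proposition}

\begin{corollary}\label{cor}
Under the BW conditions, exactly one of the following holds.
\begin{itemize}
\item[(a)] $\gamma=\gP+\omega(X)+\lambda'\psi$ almost surely for some $\omega$ with $\E[\omega(X)]=0$, and $b_\epsilon(\gamma)=b_\epsilon(\gP)$ for all $\epsilon$.
\item[(b)] $b_\epsilon(\gamma)\ge b_\epsilon(\gP)+c\,\epsilon^{1/2}$ for some $c>0$ and all sufficiently small $\epsilon$.
\end{itemize}
\end{corollary}

The corollary contains the uniqueness statement in BW's Theorem S1(ii). It also shows that, against a fixed competitor, the remainder in their theorem can be dropped once $\epsilon$ is small enough.

\section{Conclusion\label{sec_conc}}

To first order, the worst misspecification for a posterior average effect is one that leaves the distribution of the data unchanged. No estimator can correct for such a misspecification, and this is why the PAE is optimal. A truncation and a scalar inequality turn this observation into a proof with the sharp order of remainder.

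\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\LARGE APPENDIX}\end{center}

\section{Proofs of Lemma \ref{lem_pair} and Theorems \ref{theo_local} and \ref{theo_chi}\label{app_main}}

\subsection{Proof of Lemma \ref{lem_pair}}

Since $X$ and $\psi$ are functions of $Z$ and $\E[h\,|\,Z]=0$, both $1+h$ and $1-h$ belong to $\Gamma_\epsilon$. We may assume that $b_\epsilon(\gamma)<\infty$. Then $\gamma$ is integrable, because $1\in\Gamma_\epsilon$, and $\E[h\gamma]=\E[h\gP]=0$. Therefore
$$2b_\epsilon(\gamma)\ge\E[(1-h)(\gamma-\delta)]-\E[(1+h)(\gamma-\delta)]=2\,\E[hD].\eqno\square$$

\subsection{Proof of Theorem \ref{theo_local}}

Subtracting $\phi'(1)(r-1)$ from $\phi$, and then dividing $\phi$, $\nu$ and $\epsilon$ by $\phi''(1)$, does not change the neighborhood. So we may assume that $\phi'(1)=0$ and $\phi''(1)=1$; in particular, $\phi\ge0$. By Taylor's formula, for $K\ge1$ large enough and $\eta=1/(16K)$,
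\begin{equation}\label{taylor}
\big|\phi(1+w)-w^2/2\big|\le K|w|^3\qquad\text{whenever }|w|\le4\eta.
\end{equation}
Set $C=64K$ in case (i), and $C=64K+4K/\nu$ in case (ii).

\begin{lemma}\label{lem_young}
For all $w\ge-1$, the inequality
$$s|w|\le\phi(1+w)+s^2/2+Cs^3$$
holds for $0\le s\le\eta$. In case (ii) it holds for all $s\ge0$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. Let $0<s\le\eta$. If $|w|\le4s$, combine $s|w|\le w^2/2+s^2/2$ with \eqref{taylor}. If $|w|>4s$, convexity, $\phi(1)=0$, and \eqref{taylor} give
$$\frac{\phi(1+w)}{|w|}\ge\frac{\phi(1+4s\operatorname{sign}w)}{4s}\ge2s-16Ks^2\ge s.$$
If $s>\eta$ in case (ii), then $s|w|\le\nu w^2+s^2/(4\nu)\le\phi(1+w)+4Ks^3/\nu$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{theo_local}]
Define $t>0$ by $\epsilon=vt^2/2+8Kmt^3$, so that $t^2\le2\epsilon/v$.

\medskip\noindent\underline{Lower bound for all estimators.} Let
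$$k=tD\,\one\{t|D|\le\eta\},\qquad h=k-\E[k\,|\,Z].$$
Then $|h|\le2\eta$, $\E[h^2]\le\E[k^2]\le vt^2$, and $\E[|h|^3]\le8\,\E[|k|^3]\le8mt^3$. Hence $\E[\phi(1\pm h)]\le\epsilon$ by \eqref{taylor}. Using Lemma \ref{lem_pair}, then $\E[D\,|\,Z]=0$, and then $|k-tD|\le t^2D^2/\eta$, we get for every $\gamma$
\begin{equation}\label{lower}
b_\epsilon(\gamma)\ge\E[hD]=\E[kD]\ge vt-16Kmt^2.
\end{equation}

\noindent\underline{Upper bound for the PAE.} Let $r\in\Gamma_\epsilon$, and apply Lemma \ref{lem_young} with $w=r-1$ and $s=t|D|$. In case (i) this is allowed once $\epsilon$ is so small that $t\|D\|_\infty\le\eta$. Take expectations and divide by $t$. Since $\E[D]=0$, we obtain
\begin{equation}\label{upper}
b_\epsilon(\gP)\le\sup_{r\in\Gamma_\epsilon}\E\big[|(r-1)D|\big]\le\frac{\epsilon}{t}+\frac{vt}{2}+Cmt^2=vt+(8K+C)mt^2.
\end{equation}
The right-hand sides of \eqref{upper} and \eqref{lower} differ by $(24K+C)mt^2\le2(24K+C)(m/v)\epsilon$.
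\end{proof}

\subsection{Proof of Theorem \ref{theo_chi}}

The function $h=\sqrt{2\epsilon/v}\,D$ satisfies the conditions of Lemma \ref{lem_pair}, so $b_\epsilon(\gamma)\ge\sqrt{2v\epsilon}$ for every $\gamma$. For $r\in\Gamma_\epsilon$, the Cauchy--Schwarz inequality gives $|\E[rD]|=|\E[(r-1)D]|\le\sqrt{2v\epsilon}$.\hfill$\square$

\section{Proofs of the complements}

\subsection{Proof of Proposition \ref{prop_exp}}

Normalize $\phi$ as above, and let $V=\E[\xi^2]$. By construction $\E[\xi\,|\,X]=0$ and $\E[\widetilde\psi\xi]=0$. Moreover $\|\xi\|_3<\infty$, and $\xi$ is bounded if $\nu=0$. The restrictions that define $\Gamma_\epsilon$ give
\begin{equation}\label{ident}
\E[rq]=\E[q]+\E[(r-1)\xi]\qquad\text{for all }r\in\Gamma_\epsilon.
\end{equation}
This settles the case $V=0$, so let $V>0$.

\medskip\noindent\underline{Upper bound.} Lemma \ref{lem_young} with $w=r-1$ and $s=\sqrt{2\epsilon/V}\,|\xi|$ gives, as in \eqref{upper}, $\E[|(r-1)\xi|]\le\sqrt{2V\epsilon}+O(\epsilon)$ uniformly over $r\in\Gamma_\epsilon$.

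\medskip\noindent\underline{Lower bound.} Let $\zeta=\widetilde\psi\,\one\{|\widetilde\psi|\le N\}$. By dominated convergence we can fix $N$ so large that $A=\E[\widetilde\psi\zeta']$ is invertible. Define the linear map
$$Qk=k-\E[k\,|\,X]-\big(\zeta-\E[\zeta\,|\,X]\big)'A^{-1}\E[\widetilde\psi k].$$
Then $\E[Qk\,|\,X]=0$, $\E[\psi\,Qk]=\E[\widetilde\psi\,Qk]=0$, and $Q\xi=\xi$. By H\"older's inequality, $\|Qk\|_p\le L\|k\|_p$ for $3/2\le p\le\infty$, where $L=2+2N\|A^{-1}\|\,\|\widetilde\psi\|_3$.

For $t>0$, let $k=t\xi\,\one\{t|\xi|\le\eta/L\}$ and $h=Qk$. Since $|k-t\xi|\le Lt^2\xi^2/\eta$ and $h-t\xi=Q(k-t\xi)$, we have
$$|h|\le\eta,\qquad\|h\|_3\le Lt\|\xi\|_3,\qquad\|h-t\xi\|_{3/2}\le L^2t^2\|\xi\|_3^2/\eta.$$
H\"older's inequality now gives $\E[h\xi]=Vt+O(t^2)$ and
$$\E[h^2]=Vt^2+\E[(h-t\xi)(h+t\xi)]=Vt^2+O(t^3),$$
with constants that do not depend on $t$. By \eqref{taylor}, there is thus a constant $B>0$ such that $\E[\phi(1\pm h)]\le Vt^2/2+Bt^3$ for all $t>0$. Choose $t$ to make this bound equal to $\epsilon$, so that $t=\sqrt{2\epsilon/V}+O(\epsilon)$. Then $1\pm h\in\Gamma_\epsilon$, and \eqref{ident} yields
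$$b_\epsilon(\gamma)\ge|\E[q]|+\E[h\xi]=|\E[q]|+\sqrt{2V\epsilon}+O(\epsilon).\eqno\square$$

\subsection{Proof of Corollary \ref{cor}}

Proposition \ref{prop_exp} also applies to $\gP$, and gives $b_\epsilon(\gP)=\{2v\epsilon/\phi''(1)\}^{1/2}+O(\epsilon)$. For the given $\gamma$, the variable
$$\xi+D=\gamma-\gP-\E[q\,|\,X]-\lambda'\widetilde\psi$$
is a function of $Z$, hence orthogonal to $D$. Therefore $\E[\xi^2]=v+\E[(\xi+D)^2]$, and (b) holds unless $\E[q]=0$ and $\xi+D=0$ almost surely. In that case $\gamma=\gP+\omega(X)+\lambda'\psi$, where $\omega(X)=\E[q-\lambda'\psi\,|\,X]$ has mean zero. Then $\E[r(\gamma-\gP)]=0$ for every $r\in\Gamma_\epsilon$, which gives (a).\hfill$\square$

\end{document}
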